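# Two Rescaled Bregman Projection Methods for Pseudomonotone Variational Inequalities with Solutions at Finite or Infinite Bregman Distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence proofs for Bregman extragradient methods monitor the Bregman distance between the iterates and a solution. For the Burg entropy, this distance is infinite when the solutions lie on the boundary of the orthant. We show that the Bregman–Popov method of Jolaoso, Aphane and Khan may then have no solution among its cluster points, even for a monotone Lipschitz operator on a box. We repair the method by adaptively rescaling its dual iterate.

Let the operator be pseudomonotone and Lipschitz on a closed convex subset of a Banach space, and let the kernel be lower semicontinuous, strongly convex and densely finite on that set. If some solution is at finite Bregman distance, the new iterates converge in norm to a solution. Otherwise they approach the central path, and all their weak cluster points are solutions. In finite dimensions, the whole sequence converges if the data are definable in an o-minimal structure and the solution set is nonempty and bounded. For the Burg or Shannon entropy on a bounded subset of $\mathbb R^d$, $n$ iterations can be run with $n+1$ operator evaluations and $n+O(\log^3 n)$ projections. A self-adaptive variant needs no Lipschitz constant and also covers bounded continuous pseudomonotone operators.

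**Keywords:** Bregman distance; Burg entropy; Popov method; pseudomonotone operator; central path; strong convergence

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:C\to E^*$. We consider the Variational Inequality Problem (VIP)

$$\text{find } u\in C \text{ such that } \langle Au,v-u\rangle\ge 0\quad\forall v\in C, \tag{1}$$

and write $\mathrm{Sol}$ for its solution set. Convex minimization, complementarity problems and zero-sum games all take this form.

Korpelevich's extragradient method [2] uses two projections and two values of $A$ per iteration. Censor, Gibali and Reich [3] replaced one projection by a projection onto a half-space, Popov [4] saved one evaluation, and Malitsky and Semenov [5] combined both savings. Bregman versions appeared in [6,7]. Jolaoso, Aphane and Khan [1] studied the following scheme in a Hilbert space, where $\Pi$ is the Bregman projection of a kernel $f$:

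$$\begin{aligned}
a_{n+1}&=\Pi_{T_n}\big(\nabla f^*(\nabla f(a_n)-\lambda Ab_n)\big),\\
b_{n+1}&=\Pi_C\big(\nabla f^*(\nabla f(a_{n+1})-\lambda Ab_n)\big),\\
T_n&=\{u:\langle\nabla f(a_n)-\lambda Ab_{n-1}-\nabla f(b_n),u-b_n\rangle\le0\}.
\end{aligned}\tag{2}$$

Their main theorem asserts weak convergence for $\lambda<(\sqrt2-1)\sigma/L$ when $\mathrm{Sol}\neq\emptyset$. There $A$ is pseudomonotone, $L$-Lipschitz and weakly sequentially continuous, and $f$ is Legendre, strongly coercive, uniformly Fréchet differentiable and $\sigma$-strongly convex.

Related work provides the Euclidean stepsize range $\lambda<1/(2L)$ [8], adaptivity to local Lipschitz constants [9], strong convergence through anchoring [10], and one-step methods in reflexive spaces [11]. Kernels that are singular at the boundary are harder to treat. Orabona [12] recently proved convergence of Popov's iterates with the Shannon entropy for smooth convex–concave problems on simplices. That kernel is still finite on the boundary, and all these analyses use a solution at finite distance.

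The Burg entropy, which performs best in the experiments of [1], is infinite on the boundary. In convex minimization one can fall back on objective values [13]. For monotone operators one can use other proximal distances [14], or follow the central path [15] using the strong monotonicity of $A+\varepsilon\partial f$. For pseudomonotone $A$, that sum need not even be pseudomonotone. We know of no earlier Bregman projection method whose cluster points are proved to solve a general pseudomonotone VIP at infinite distance.

In this paper we give two such methods. The kernel may be any lower semicontinuous convex function that is strongly convex and densely finite on $C$.

- For pseudomonotone $L$-Lipschitz $A$ and $\lambda<\sigma/(2L)$, Theorem 1 makes no assumption on the location or existence of solutions. At infinite distance, the iterates approach the central path and their weak cluster points solve (1). At finite distance, which includes the setting of [1], they converge in norm. Neither weak continuity of $A$ nor differentiability of $f$ is needed.
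- In the setting of [1], and for the Burg and Shannon entropies on bounded sets, only $O(\log^2n)$ of the first $n$ iterations need more than one projection (Proposition 1).
- Theorem 2 gives a self-adaptive version, which also covers bounded continuous pseudomonotone operators.
- Some modification is necessary: with the Burg entropy, (2) can fail however small $\lambda L/\sigma$ is (Proposition 2).

Several ingredients are borrowed. We write Popov's method in dual averaging form [16,17], and estimate its error term as Malitsky and Tam do [8]. Rescaling the dual iterate is a form of Halpern anchoring [18], for which adaptive weights were studied in [19]. Increasing lower bounds on the distance to the solution set go back to Haugazeau [20], and o-minimality was applied to central paths in [21]. The new element is the rescaling rule. It keeps all evaluation points in a Bregman ball whose radius asymptotically matches a computable lower bound. The solution of the VIP on that ball then replaces the missing solution at finite distance.

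Section 2 collects preliminaries. Section 3 contains the algorithms and their analysis, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

**Definition 1.** The operator $A$ is *pseudomonotone* if, for $u,v\in C$,
$$\langle Au,v-u\rangle\ge0\ \Longrightarrow\ \langle Av,v-u\rangle\ge0 .$$
It is *strongly pseudomonotone* if the conclusion can be replaced by $\langle Av,v-u\rangle\ge\gamma\|v-u\|^2$ for a fixed $\gamma>0$.

**Definition 2.** A *kernel of modulus $\sigma>0$ on $C$* is a lower semicontinuous convex function $f:E\to(-\infty,+\infty]$, finite somewhere on $C$, such that
$$f(su+(1-s)x)\le sf(u)+(1-s)f(x)-\tfrac\sigma2s(1-s)\|u-x\|^2$$
for $u,x\in C$ and $s\in(0,1)$. For $u,x\in C\cap\operatorname{dom}f$, the *Bregman distance* is
$$\Delta_f(u,x)=f(u)-f(x)-f'(x;u-x),$$
where $f'$ is the one-sided directional derivative.

Letting $s\downarrow0$ gives
$$\Delta_f(u,x)\ge\tfrac\sigma2\|u-x\|^2. \tag{3}$$

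**Example 1.** The Shannon entropy $\sum_i u_i\log u_i$ and the Burg entropy $-\sum_i\log u_i$ are kernels on every compact convex $C\subset\mathbb R^d_+$ that meets the open orthant.

Fix $b_0\in C\cap\operatorname{dom}f$ and $\xi_0\in E^*$ such that
$$h(u):=f(u)-f(b_0)-\langle\xi_0,u-b_0\rangle\ge0\quad\forall u\in C,$$
and put $h=+\infty$ outside $C$. Such pairs exist by the Brøndsted–Rockafellar theorem. If $f$ is differentiable at $b_0$, we take $\xi_0=\nabla f(b_0)$, so that $h=\Delta_f(\cdot,b_0)$ on $C$. By (3), $h(u)\ge\frac\sigma2\|u-b_0\|^2$. Hence the *Bregman balls*
$$C_r=\{u:h(u)\le r\},\qquad r\ge0,$$
are nonempty, closed, convex and bounded.

**Lemma 1.** *Let $K\subset C$ be a closed convex set meeting $\operatorname{dom}h$, and let $\theta\in E^*$. Then $h-\langle\theta,\cdot\rangle$ has a unique minimizer $x$ on $K$, and*
$$h(u)\ge h(x)+\langle\theta,u-x\rangle+\Delta_f(u,x)\quad\forall u\in K\cap\operatorname{dom}h. \tag{4}$$
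*Denote the minimizer for $K=C$ by $Q(\theta)$. Then $Q(0)=b_0$ and $Q$ is $1/\sigma$-Lipschitz. The function $t\mapsto h(Q(t\theta))$ is nondecreasing and $\|\theta\|^2/\sigma$-Lipschitz on $[0,1]$.*

**Proof.** The function $h-\langle\theta,\cdot\rangle$ is bounded below. By strong convexity, minimizing sequences are Cauchy, which gives existence and uniqueness. Inequality (4) restates $h'(x;u-x)\ge\langle\theta,u-x\rangle$.

For $x=Q(\theta)$ and $x'=Q(\theta')$, (3) and (4) yield
$$\langle\theta',x-x'\rangle+\tfrac\sigma2\|x-x'\|^2\le h(x)-h(x')\le\langle\theta,x-x'\rangle-\tfrac\sigma2\|x-x'\|^2. \tag{5}$$
Thus $\sigma\|x-x'\|^2\le\langle\theta-\theta',x-x'\rangle$, so $Q$ is $1/\sigma$-Lipschitz. Applying these inequalities to $t\theta$ and $t'\theta$, with $0\le t'<t\le1$, proves the last claim. ∎

In the setting of [1], $Q(\theta)=\Pi_C(\nabla f^*(\nabla f(b_0)+\theta))$. We therefore count each evaluation of $Q$ as one Bregman projection.

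**Lemma 2** (see [22,23]). *Let $A$ be continuous and pseudomonotone, and let $K\subset C$ be nonempty, closed and convex. A point $u\in K$ solves the VIP on $K$ if and only if $\langle Av,v-u\rangle\ge0$ for all $v\in K$. In particular, the solution set is closed and convex. It is nonempty if $K$ is the convex hull of finitely many points.*

## 3. Main Results

**Assumption 1.**

- (A1) $C$ is a nonempty closed convex subset of a real Banach space $E$.
- (A2) $A:C\to E^*$ is pseudomonotone and norm-to-norm continuous.
- (A3) $f$ is a kernel of modulus $\sigma$ on $C$, and $C\cap\operatorname{dom}f$ is dense in $C$.

Assumption 1 is in force throughout this section. Put
$$r^*=\inf_{\mathrm{Sol}}h\in[0,+\infty].$$
If $r^*<\infty$, let $z$ be the minimizer of $h$ on $\mathrm{Sol}$, given by Lemmas 1 and 2. The case $r^*=\infty$ means that no solution lies in $\operatorname{dom}f$. It includes the case $\mathrm{Sol}=\emptyset$.

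**Lemma 3.** *For $0\le r<r^*$, the VIP on $C_r$ has a unique solution $u(r)$. If $0\le r'<r<r^*$, there is $\kappa>0$ such that*
$$\langle Ax,v-x\rangle\le\kappa\langle Ax,x-u(r)\rangle\quad\forall x,v\in C_{r'}. \tag{6}$$

**Proof.** For a nonempty finite set $J\subset C_r$, let
$$S_J=\{u\in C_r:\langle Av,v-u\rangle\ge0\ \ \forall v\in J\}.$$
This set is closed and convex, and it is nonempty by Lemma 2. Let $u_J$ minimize $h$ on $S_J$. For $J\subset J'$, (3) and (4) give
$$\tfrac\sigma2\|u_{J'}-u_J\|^2\le h(u_{J'})-h(u_J).$$
The net $h(u_J)$ is nondecreasing and bounded by $r$, so the net $u_J$ is Cauchy. Its limit belongs to every $S_J$ and hence solves the VIP on $C_r$.

Now let $u$ be any solution on $C_r$, and let $0\le r'<r$. Since $h(u)<r^*$, we have $u\notin\mathrm{Sol}$. By (A3), some $v_0\in\operatorname{dom}h$ satisfies $\langle Au,v_0-u\rangle<0$. Choose $s\in(0,1)$ with $(1-s)r'+sh(v_0)\le r$. For $x\in C_{r'}$ the point $(1-s)x+sv_0$ lies in $C_r$, so
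$$\langle Au,x-u\rangle\ge\frac{s}{1-s}\langle Au,u-v_0\rangle>0. \tag{7}$$

This lower bound does not depend on $x$, the set $C_r$ is bounded, and $A$ is continuous at $u$. Hence there is $\tau\in(0,1)$ such that, for all $x,v\in C_{r'}$, the point $u'=(1-\tau)u+\tau v$ satisfies $\langle Au',x-u'\rangle\ge0$. Pseudomonotonicity gives $\langle Ax,x-u'\rangle\ge0$, which is (6) with $\kappa=(1-\tau)/\tau$.

Finally, (7) shows that $u\notin C_{r'}$ for every $r'<r$. Thus the strictly convex function $h$ equals $r$ on the convex set of solutions on $C_r$, and this set is a singleton. ∎

We call $r\mapsto u(r)$ the *central path*. If $r^*<\infty$, we set $u(r)=z$ for $r\ge r^*$. In all cases,
$$h(u(r))\le r,\qquad\langle Av,v-u(r)\rangle\ge0\quad\forall v\in C_r. \tag{8}$$

### 3.1. Rescaled Bregman Projection Method with Fixed Stepsize

We write $M^+=\max\{M,0\}$.

**Algorithm 1.**

*Initialization:* Choose $\lambda>0$ and put $\lambda_n=\lambda$ for all $n$. Choose a nonincreasing sequence $\delta_n\in(0,1]$ with $\delta_n\to0$ and $\sum\delta_n=\infty$. Set $y_0=0\in E^*$, $c_0=M_0=0$ and $n=1$.

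*Step 1:* Put $\theta_n=y_{n-1}-\lambda_nAb_{n-1}$. If $h(Q(\theta_n))\le M_{n-1}^++3\delta_n$, set $t_n=1$. Otherwise *rescale*, that is, choose $t_n\in(0,1)$ with
$$M_{n-1}^++\delta_n\le h(Q(t_n\theta_n))\le M_{n-1}^++2\delta_n. \tag{9}$$
Set $b_n=Q(t_n\theta_n)$.

*Step 2:* Evaluate $Ab_n$ and compute
$$\begin{aligned}
y_n&=t_n(y_{n-1}-\lambda_nAb_n), & c_n&=t_n(c_{n-1}-\lambda_n\langle Ab_n,b_n\rangle),\\
e_n&=\frac{t_n\lambda_n^2}{\sigma}\|Ab_n-Ab_{n-1}\|^2,\quad & M_n&=h(b_n)+c_n-\langle y_n,b_n\rangle-e_n .
\end{aligned}$$
Increase $n$ by one and return to Step 1.

**Remark 1.** By Lemma 1, the numbers satisfying (9) form an interval of length at least $\sigma\delta_n/\|\theta_n\|^2$. Bisection finds one within $1+\log_2(\|\theta_n\|^2/(\sigma\delta_n))$ projections, without evaluating $A$. In both cases of Step 1,
$$h(b_n)\le M_{n-1}^++3\delta_n. \tag{10}$$
When there is no rescaling and the projections are inactive, the points $a_{n+1}=Q(y_n)$ and $b_{n+1}$ obey (2).

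The next two lemmas allow variable stepsizes $\lambda_n>0$. Define
$$\ell_n(u)=c_n-\langle y_n,u\rangle,\qquad P_{N,n}=t_{N+1}\cdots t_n,\qquad w_{n,k}=\lambda_kt_k\cdots t_n.$$
Then $\ell_0=0$ and $\ell_n(u)=t_n\big(\ell_{n-1}(u)+\lambda_n\langle Ab_n,u-b_n\rangle\big)$. Therefore, for $0\le N<n$,
$$\ell_n(u)=P_{N,n}\ell_N(u)+\sum_{k=N+1}^nw_{n,k}\langle Ab_k,u-b_k\rangle. \tag{11}$$
We also put $\rho_n=\max_{1\le k\le n}h(b_k)$.

**Lemma 4.** *For $n\ge1$ and $u\in\operatorname{dom}h$,*
$$h(u)+\ell_n(u)\ge M_n+\tfrac12\Delta_f(u,b_n)\ge M_n+\tfrac\sigma4\|u-b_n\|^2, \tag{12}$$
$$M_n\ge t_nM_{n-1}+(1-t_n)h(b_n)+\tfrac\sigma4t_n\|b_n-b_{n-1}\|^2-e_n. \tag{13}$$
*Moreover,*
$$\Delta_f(u(\rho_n),b_n)\le2(\rho_n-M_n),\qquad \Delta_f(z,b_n)\le2(r^*-M_n)\ \text{ if }r^*<\infty. \tag{14}$$
*In particular, $M_n\le\min\{\rho_n,r^*\}$.*

**Proof.** We have $t_n\theta_n=y_n+t_n\lambda_n(Ab_n-Ab_{n-1})$ and $h(b_n)+\ell_n(b_n)=M_n+e_n$. Hence (4) gives
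$$h(u)+\ell_n(u)\ge M_n+e_n+\Delta_f(u,b_n)+t_n\lambda_n\langle Ab_n-Ab_{n-1},u-b_n\rangle .$$
By Young's inequality and $t_n\le1$, the last term is at least $-e_n-\frac\sigma4\|u-b_n\|^2$. Together with (3), this proves (12). By (4), inequality (12) also holds for $n=0$.

Since $\ell_n(b_n)=t_n\ell_{n-1}(b_n)$,
$$M_n+e_n=(1-t_n)h(b_n)+t_n\big(h(b_n)+\ell_{n-1}(b_n)\big).$$
Now (12) with index $n-1$ gives (13).

By (8), Lemma 2 and (11) with $N=0$, we have $\ell_n(u(\rho_n))\le0$, and $\ell_n(z)\le0$ if $r^*<\infty$. So (14) follows from (12). ∎

Thus $M_n$ is a lower bound for $r^*$. The main step is to show that it cannot stall below $r^*$.

**Lemma 5.** *Suppose that $\{\lambda_n\}$ is bounded, that $\sum\lambda_n\delta_n=\infty$, and that*
$$\tfrac\sigma4t_n\|b_n-b_{n-1}\|^2\ge(1+\mu)e_n-\beta_n\quad\forall n\ge1, \tag{15}$$
*where $\mu>0$, $\beta_n\ge0$ and $\sum\beta_n<\infty$. Then*
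$$M_n\ge M_{n-1}+(1-t_n)\delta_n+\mu e_n-\beta_n, \tag{16}$$
*and $M_n\to r^*$.*

**Proof.** Inequality (16) follows from (9), (13) and (15). It implies that $M_n$ has a limit $M\in(-\infty,r^*]$.

If $r^*=0$, then $b_0\in\mathrm{Sol}$, so $Q(-sAb_0)=b_0$ for all $s\ge0$. By induction, $b_n=b_0$ and $M_n=0$ for all $n$.

Let $r^*>0$, and suppose that $M<r^*$. Then $M$ is finite, and (16) and (10) give
$$\sum(1-t_n)\delta_n<\infty,\qquad e_n\to0,\qquad\limsup h(b_n)\le M^+<r^*. \tag{17}$$

First, we show that $\Lambda_n=\sum_{k=1}^nw_{n,k}$ is unbounded. With $\Lambda_0=0$ we have $\Lambda_n=t_n(\Lambda_{n-1}+\lambda_n)$, so
$$\lambda_n\delta_n=\delta_n(\Lambda_n-\Lambda_{n-1})+(1-t_n)\delta_n(\Lambda_{n-1}+\lambda_n).$$
Suppose that $\Lambda_n\le\Lambda$ for all $n$. Summation by parts bounds the partial sums of the first term on the right by $\delta_1\Lambda$. The second term is summable by (17). This contradicts $\sum\lambda_n\delta_n=\infty$.

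Next, we show that $\{b_n\}$ converges in norm.

*Case 1: $M\le0$.* Then $h(b_n)\to0$, so $b_n\to b_0$.

*Case 2: $M>0$ and $\prod t_n=0$.* Let $r>M$, and choose $N$ with $b_k\in C_r$ for all $k>N$. Since $P_{N,n}\to0$, (8) and (11) give $\limsup_n\ell_n(u(r))\le0$. By (12),
$$\limsup_n\tfrac\sigma4\|u(r)-b_n\|^2\le r-M.$$
As $r>M$ is arbitrary, $\{b_n\}$ is Cauchy.

*Case 3: $M>0$ and $P:=\prod t_n>0$.* Fix $M<r'<r<r^*$, and choose $N_0\ge1$ with $b_k\in C_{r'}$ for all $k\ge N_0$. For such $k$, put
$$g_k=\lambda_k\langle Ab_k,b_k-u(r)\rangle\ge0.$$
Since $P\lambda_k\le w_{n,k}\le\lambda_k$, (11) and (12) imply
$$P\sum_{k=N_0+1}^ng_k\le|\ell_{N_0}(u(r))|+r-M_n .$$
Thus $\sum g_k<\infty$. For $n>N\ge N_0$, apply (12) and (11) at $u=b_N$, and use (6) with $x=b_k$ and $v=b_N$. This gives
$$\begin{aligned}
M_n+\tfrac\sigma4\|b_N-b_n\|^2&\le h(b_N)+P_{N,n}\ell_N(b_N)+\kappa\sum_{k>N}g_k\\
&\le\max\{h(b_N),\,M_N+e_N\}+\kappa\sum_{k>N}g_k .
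\end{aligned}$$
By (17), the last expression has upper limit at most $M$ as $N\to\infty$. Since $M_n\to M$, the sequence $\{b_n\}$ is Cauchy.

In every case, $b_n\to p\in C$ with $h(p)\le M^+<r^*$. Hence $p\notin\mathrm{Sol}$. By (A2) and (A3), there are $v\in\operatorname{dom}h$ and $\gamma>0$ such that $\langle Ab_k,v-b_k\rangle\le-\gamma$ for all large $k$. Since $w_{n,k}\le\lambda_k$, (11) shows that $\ell_n(v)+\gamma\Lambda_n$ is bounded above. But $\ell_n(v)\ge M_n-h(v)$ is bounded below and $\Lambda_n$ is unbounded. This contradiction proves $M=r^*$. ∎

**Theorem 1.** *Let Assumption 1 hold, let $A$ be $L$-Lipschitz on $C$, and let $0<\lambda<\sigma/(2L)$. The sequence $\{b_n\}$ generated by Algorithm 1 has the following properties.*

*(i) If $\mathrm{Sol}\cap\operatorname{dom}f\ne\emptyset$, then $\Delta_f(z,b_n)\to0$. In particular, $b_n$ converges in norm to the solution $z$.*

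*(ii) If $\mathrm{Sol}\cap\operatorname{dom}f=\emptyset$, then $\rho_n\to\infty$ and $\Delta_f(u(\rho_n),b_n)\to0$. Consequently,*
$$\liminf_{n\to\infty}\langle Av,v-b_n\rangle\ge0\quad\forall v\in C\cap\operatorname{dom}f, \tag{18}$$
*and every weak cluster point of $\{b_n\}$ solves (1).*

**Proof.** Condition (15) holds with $1+\mu=\sigma^2/(4\lambda^2L^2)$ and $\beta_n=0$. Hence $M_n\to r^*$ by Lemma 5. We keep $\beta_n$ in the argument for use in Theorem 2.

Part (i) follows from (14) and (3).

In part (ii), $\rho_n\ge M_n\to\infty$. Choose $k=k(n)\le n$ with $h(b_k)=\rho_n$. Then $k(n)\to\infty$. For large $n$, (10) and (16) give
$$\rho_n\le M_{k-1}+3\delta_k\le M_n+\sum_{i\ge k}\beta_i+3\delta_k .$$
Thus $\rho_n-M_n\to0$. By (14), $\Delta_f(u(\rho_n),b_n)\to0$, and so $\|u(\rho_n)-b_n\|\to0$.

Every $v\in\operatorname{dom}h$ lies in $C_{\rho_n}$ for large $n$, so (8) gives (18). A weak cluster point $p$ belongs to $C$ and therefore satisfies $\langle Av,v-p\rangle\ge0$ for all $v\in\operatorname{dom}h$. By density and continuity, this holds for all $v\in C$. Lemma 2 gives $p\in\mathrm{Sol}$. ∎

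**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold.*

*(a) If $E$ is reflexive and $\mathrm{Sol}=\emptyset$, then $\|b_n\|\to\infty$.*

*(b) If $E$ is reflexive and $A$ is strongly pseudomonotone, then $b_n$ converges in norm to the unique solution.*

*(c) If $E=\mathbb R^d$ and $\mathrm{Sol}$ is nonempty and bounded, then $\operatorname{dist}(b_n,\mathrm{Sol})\to0$. If, in addition, $C$, $A$ and $f$ are definable in one o-minimal expansion of the real field, then $b_n$ converges to a solution.*

**Proof.** By Theorem 1(i), we may assume $r^*=\infty$.

(a) A bounded subsequence would have a weak cluster point, which would be a solution.

(b) For $v\in\operatorname{dom}h$ and $r\ge h(v)$,
$$\gamma\|v-u(r)\|^2\le\langle Av,v-u(r)\rangle.$$
Taking $v=b_0$ shows that the central path is bounded. Strong pseudomonotonicity allows at most one solution. By Theorem 1(ii), $b_n$ and $u(\rho_n)$ therefore converge weakly to a solution $p$. Hence
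$$\limsup_n\gamma\|v-u(\rho_n)\|^2\le\langle Av,v-p\rangle.$$
Letting $v\to p$ within $\operatorname{dom}h$ gives $u(\rho_n)\to p$, and thus $b_n\to p$.

(c) Suppose that $\|u(r_k)\|\to\infty$. Then $r_k\to\infty$, and a subsequence of $u(r_k)/\|u(r_k)\|$ converges to a recession direction $q\ne0$ of $C$. By (8), density and continuity, $\langle Av,q\rangle\le0$ for all $v\in C$. Lemma 2 gives $\mathrm{Sol}+\mathbb R_+q\subset\mathrm{Sol}$, a contradiction. So the central path and $\{b_n\}$ are bounded, and Theorem 1(ii) gives the first claim.

For definable data, $r\mapsto u(r)$ is definable, because its graph is described by a first-order formula. A bounded definable curve has a limit at $+\infty$, by the monotonicity theorem [24]. Hence $u(\rho_n)$ and $b_n$ converge. ∎

**Remark 2.** The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal [24]. So the whole sequence converges for both kernels of Example 1 whenever $C$ is also semialgebraic and $A$ is semialgebraic or real analytic near $C$.

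We now show that rescaling is rare for the usual kernels.

**Proposition 1.** *In Theorem 1, take $\delta_n=(\log(n+2))^{-1/2}$. Assume one of the following:*

*(a) $C$ is bounded and $\exp(-h/\nu)$ is concave on $\operatorname{dom}h$ for some $\nu>0$;*

*(b) $f$ is finite and Lipschitz on bounded subsets of $C$, and $\mathrm{Sol}\ne\emptyset$.*

*Then the first $n$ iterations contain $O(\log^2n)$ rescalings. With bisection, they use $n+O(\log^3n)$ projections.*

**Proof.** Consider a rescaling at iteration $k$. Put $x=Q(\theta_k)$ and $D=h(x)-h(b_k)$, so that $D>\delta_k$. We claim that, for a constant $\nu$,
$$t_k\le e^{-D/\nu}\qquad\text{and}\qquad M_n=O(\log n). \tag{19}$$

In case (a), concavity and the optimality condition for $Q(\theta)$ give
$$e^{-h(u)/\nu}\le e^{-h(Q(\theta))/\nu}\big(1-\langle\theta,u-Q(\theta)\rangle/\nu\big)\quad\forall u\in\operatorname{dom}h.$$
Use this with $(\theta,u)=(\theta_k,b_k)$ and with $(\theta,u)=(t_k\theta_k,x)$. We obtain
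$$t_k(e^{D/\nu}-1)\le t_k\langle\theta_k,x-b_k\rangle/\nu\le1-e^{-D/\nu},$$
which proves the first claim. For the second, let $v=(1-\frac1n)u(\rho_n)+\frac1nb_0$. Concavity gives $h(v)\le\nu\log n$. Also $\ell_n(v)\le\ell_n(b_0)/n=O(1)$, because $C$ and $A(C)$ are bounded. Now apply (12).

In case (b), $M_n\le r^*<\infty$, and $\{b_k\}$ and $\{Ab_k\}$ are bounded. The differences $\theta_k-t_{k-1}\theta_{k-1}$ are then bounded, so $\{Q(\theta_k)\}$ is bounded by Lemma 1. Hence $D\le G\|x-b_k\|$ for a constant $G$. With $s=\sigma\|x-b_k\|^2/(2D)$, (5) yields
$$t_k\le\frac{1-s}{1+s}\le e^{-2s}\le e^{-\sigma D/G^2}.$$
This proves (19) with $\nu=G^2/\sigma$.

Each rescaling therefore has $1-t_k\ge\delta_k/(\nu+1)$. By (16) with $\beta_k=0$, there are at most $(\nu+1)M_n/\delta_n^2=O(\log^2n)$ of them. Since $\|\theta_k\|=O(k)$, each costs $O(\log n)$ projections by Remark 1. ∎

**Remark 3.** Case (b) includes the setting of [1], where $\nabla f$ is uniformly continuous on bounded sets. Case (a) includes Example 1, with $b_0$ in the open orthant. Indeed, it suffices that $\langle(\nabla^2h)^{-1}\nabla h,\nabla h\rangle\le\nu$. The left side equals $\sum_i(u_i/b_{0,i}-1)^2$ for the Burg entropy and $\sum_iu_i\log^2(u_i/b_{0,i})$ for the Shannon entropy. Both are bounded on bounded sets.

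### 3.2. Rescaled Bregman Projection Method with Self-Adaptive Stepsize

The second method reduces its stepsize only when a local Lipschitz test fails. Counting such events to drive a harmonic stepsize is in the spirit of Kesten's rule [25].

**Algorithm 2.**

*Initialization:* Choose $\lambda_1>0$, $\alpha\in(0,\sigma/2)$ and a nonincreasing sequence $\delta_n\in(0,1]$ with $\delta_n\to0$ and $\sum\delta_n/n=\infty$. Set $y_0=0$, $c_0=M_0=0$, $j_1=1$ and $n=1$.

*Step 1:* With $\lambda_n=\lambda_1/j_n$, compute $t_n,b_n,y_n,c_n,e_n,M_n$ as in Algorithm 1.

*Step 2:* If
$$\lambda_n\|Ab_n-Ab_{n-1}\|\le\alpha\|b_n-b_{n-1}\|, \tag{20}$$
set $j_{n+1}=j_n$. Otherwise set $j_{n+1}=j_n+1$. Increase $n$ by one and return to Step 1.

**Remark 4.** No iteration is repeated, so each uses one new value of $A$. If $A$ is $L$-Lipschitz, (20) holds once $\lambda_n\le\alpha/L$, and the stepsize is eventually constant.

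**Theorem 2.** *Let Assumption 1 hold, together with one of the following:*

*(a) $A$ is Lipschitz on $C$;*

*(b) $A$ is bounded on $C$;*

*(c) $A$ is bounded on bounded subsets of $C$, and $\mathrm{Sol}\cap\operatorname{dom}f\ne\emptyset$.*

*Then the conclusions of Theorem 1 and Corollary 1 hold for Algorithm 2.*

**Proof.** Since $\lambda_1/n\le\lambda_n\le\lambda_1$, the stepsizes are bounded and $\sum\lambda_n\delta_n=\infty$.

Let $I$ be the set of indices at which (20) fails, and put $1+\mu=\sigma^2/(4\alpha^2)$. Then (15) holds with $\beta_n=(1+\mu)e_n$ for $n\in I$ and $\beta_n=0$ otherwise. It remains to check that $\sum_{n\in I}e_n<\infty$.

In case (a), $I$ is finite. In case (c), (10) and Lemma 4 give $h(b_n)\le r^*+3$, so $\{b_n\}$ is bounded. Thus $\{Ab_n\}$ is bounded in cases (b) and (c), and $e_n=O(j_n^{-2})$. The integers $j_n$, $n\in I$, are distinct, so the series converges.

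Lemma 5 therefore applies. The proofs of Theorem 1 and Corollary 1 used Lipschitz continuity only to verify (15), so they carry over unchanged. ∎

In particular, Theorem 2 covers every continuous pseudomonotone operator on a compact convex set.

## 4. Examples

The examples in this section are analytic. The first shows that the theorem of [1] cannot be extended to the Burg entropy without changing the algorithm.

**Proposition 2.** *There are a box $C\subset[0,1]^d$ and a constant $L$ with the following property. For every $\lambda\in(0,1]$, there are a monotone $L$-Lipschitz operator $A:C\to\mathbb R^d$ and starting points in $\operatorname{int}C$ for which scheme (2), with the Burg entropy, satisfies*
$$\max_{u\in C}\langle Ab_n,b_n-u\rangle\ge\tfrac1{20}\quad\forall n.$$
*No cluster point of $\{a_n\}$ or $\{b_n\}$ solves (1).*

**Proof.** Reciprocals of vectors are taken coordinatewise. Any sequences in $\operatorname{int}C$ satisfying
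$$1/a_{n+1}=1/a_n+\lambda Ab_n,\qquad 1/b_{n+1}=1/a_{n+1}+\lambda Ab_n \tag{21}$$
form a run of (2), since the projections are then inactive and $T_n=\mathbb R^d$. We prescribe a trajectory and then construct $A$.

*The trajectory.* Identify $\mathbb R^2$ with $\mathbb C$, and write a dot for its real inner product. Let $\zeta_1,\zeta_2,\zeta_3$ be the cube roots of unity, and let $\bar w=(\frac12,\frac12)$. For $p=(w,v)\in\mathbb R^2\times\mathbb R^3$, put
$$Bp=\Big(\sum_jv_j\zeta_j,\ \big(\tfrac1{16}-\zeta_j\cdot(w-\bar w)\big)_{j=1}^3\Big).$$
The linear part of $B$ is skew-symmetric. For $s>0$, define
$$W(s)=\bar w+\tfrac14s^{8i},\qquad V_j(s)=s\Big(\frac1{16}-\frac14\,\zeta_j\cdot\frac{s^{8i}}{1+8i}\Big).$$
Then $V_j\ge s/32$ and $V_j'=\frac1{16}-\zeta_j\cdot(W-\bar w)$. Put $\eta=(\sqrt{2s},\,1/W,\,V)\in\mathbb R\times\mathbb R^5$. For large $s$, define
$$(x(s),p(s))=\frac1{2\eta(s)-\eta(s-\lambda)},\qquad (g_x(s),g_p(s))=\frac{\eta(s+\lambda)-\eta(s)}\lambda .$$

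Write $\mathcal O(s^k)$ for a smooth function whose $l$-th derivative is $O(s^{k-l})$ for every $l\ge0$, uniformly in $\lambda\in(0,1]$. Taylor's formula gives
$$\begin{aligned}
x&=(2s)^{-1/2}+\mathcal O(s^{-3/2}), & p&=(W,0)+\mathcal O(s^{-1}),\\
g_x&=(2s)^{-1/2}+\mathcal O(s^{-3/2}),\quad & g_p&=(0,V')+\mathcal O(s^{-1}).
\end{aligned}\tag{22}$$
In particular, $g_p-Bp=\mathcal O(s^{-1})$.

*The operator.* Fix $s_0$, independent of $\lambda$, such that $x'<0$ and $\frac12\le g_x'/x'\le2$ on $[s_0,\infty)$. The range of $x$ there contains an interval $(0,\bar x]$, with $\bar x\le1$ independent of $\lambda$. On this interval, define $\chi,\psi_0,\psi_1$ by
$$\chi(x(s))=g_p(s)-Bp(s),\qquad\psi_0(x(s))=g_x(s),\qquad\psi_1(x(s))=\langle\chi'(x(s)),p(s)\rangle .$$
Since $1/x'=\mathcal O(s^{3/2})$, differentiation with respect to $x$ maps $\mathcal O(s^k)$ into $\mathcal O(s^{k+1/2})$. Thus $\chi'$ and $\psi_1$ are $\mathcal O(s^{-1/2})$, while $\chi''$ and $\psi_1'$ are bounded uniformly in $\lambda$. Also $\frac12\le\psi_0'\le2$. Hence $\chi,\chi',\psi_0,\psi_1$ extend to Lipschitz functions on $[0,\bar x]$.

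On $C=[0,\bar x]^m\times[0,1]^5$, with points $(x_1,\dots,x_m,p)$, define $A=(A_1,\dots,A_m,A_p)$ by
$$A_l=\psi_0(x_l)+\frac{\psi_1(x_l)-\langle\chi'(x_l),p\rangle}m,\qquad A_p=Bp+\frac1m\sum_{l=1}^m\chi(x_l).$$
On $\operatorname{int}C$, the symmetric part of the Jacobian of $A$ is diagonal. Its last five entries vanish, and the others are
$$\psi_0'(x_l)+\frac{\psi_1'(x_l)-\langle\chi''(x_l),p\rangle}m .$$
Fix $m$, independent of $\lambda$, so large that these are nonnegative. Then $A$ is monotone. Its Jacobian is bounded by a constant $L$ independent of $\lambda$.

*The run.* Take $S$ large and put $s=S+n\lambda$. Let $a_n=1/\eta(s)$ and $b_n=(x(s),p(s))$, with the first coordinate repeated $m$ times. These points lie in $\operatorname{int}C$. By construction, $Ab_n=(g_x(s),\dots,g_x(s),g_p(s))$, so (21) holds.

For each $s$, some $j$ satisfies $\zeta_j\cdot s^{8i}\ge\frac12$, and then $V_j'(s)\le-\frac1{16}$. Let $u$ be obtained from $b_n$ by replacing its coordinate $v_j$ by $1$. By (22),
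$$\langle Ab_n,b_n-u\rangle\ge\tfrac1{16}-O(1/S)\ge\tfrac1{20}.$$
The function $b\mapsto\max_{u\in C}\langle Ab,b-u\rangle$ is continuous and vanishes on $\mathrm{Sol}$. Since $a_n-b_n\to0$, the last assertion follows. ∎

Here the Burg entropy has modulus $\sigma=1$, so $\lambda L/\sigma$ can be arbitrarily small. On the same problems, with $\lambda<1/(2L)$, Algorithm 1 satisfies $\operatorname{dist}(b_n,\mathrm{Sol})\to0$ by Corollary 1(c).

**Example 2** (sparse recovery). Consider the LASSO problem $\min_x\frac12\|Gx-g\|^2+\tau\|x\|_1$ on $\mathbb R^N$, with $\tau>0$. Write $x=x^+-x^-$ and take $C=[0,R]^{2N}$ with $R>\|g\|^2/(2\tau)$. Let $A$ be the gradient of
$$\tfrac12\|G(x^+-x^-)-g\|^2+\tau\sum_i(x_i^++x_i^-).$$
Every solution has $x_i^+x_i^-=0$ for all $i$, so $r^*=\infty$ for the Burg entropy. Here $\sigma=R^{-2}$ and
$$Q(\theta)_i=1/\max\{1/R,\ 1/b_{0,i}-\theta_i\}.$$
By Corollary 1(c) and Remark 2, Algorithm 1 with $\lambda<\sigma/(2L)$ converges to a solution. So does Algorithm 2.

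**Example 3** (continuous games). Let $X,Y$ be compact metric spaces carrying probability measures of full support, and let $k$ be a continuous payoff on $X\times Y$. Let $C$ be the set of pairs of probability densities in $L^1(X)\times L^1(Y)$, with norm $(\|p\|_1^2+\|q\|_1^2)^{1/2}$. Write $k(p,q)$ for the expected payoff.

The operator $A(p,q)=(k(\cdot,q),-k(p,\cdot))$ is monotone and $\|k\|_\infty$-Lipschitz. The sum of the two Shannon entropies satisfies (A3) with $\sigma=1$, by Pinsker's inequality. Equilibria may be singular measures, so $r^*=\infty$ can occur for this kernel too.

Let $2\lambda\|k\|_\infty<1$. In both cases of Theorem 1, the iterates $b_n=(p_n,q_n)$ satisfy
$$\liminf_n\big(k(p,q_n)-k(p_n,q)\big)\ge0$$
for all bounded probability densities $p,q$. These are weak-* dense among probability measures. Hence every weak-* cluster point of $\{b_n\}$ is a mixed Nash equilibrium.

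## 5. Conclusions

A scalar rescaling of the dual iterate lets Popov's method treat pseudomonotone Lipschitz problems with any kernel satisfying (A3). At finite Bregman distance, the iterates converge in norm to a solution. At infinite distance, where the unmodified method can fail, they approach the central path and their weak cluster points are solutions. In that case we have proved convergence of the whole sequence only under the additional hypotheses of Corollary 1(b) or (c). We claim no rate of convergence.
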